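# Density deconvolution when the errors are seen only through a linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density deconvolution when the error distribution must be learned from an auxiliary linear model with unknown coefficients. Noise samples, repeated measurements, linear mixed-effects models and two-way layouts are special cases. To every design we attach explicit critical frequencies, computed from its sparsest contrasts. For symmetric ordinary smooth errors of order larger than two, they bound the minimax risk from above and below, with constants that do not depend on the design. In particular, a polynomial rate is attainable if and only if the design contains polynomially many short differences, up to a polynomially small perturbation. We also obtain exact rates for mixed-effects models and for sparse networks. On such networks the rate is logarithmic even for errors as rough as the Laplace law.

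**Keywords.** Deconvolution. Density estimation. Linear mixed-effects models. Minimax risk. Network data. Unknown error distribution.

## 1 Introduction

We want to estimate the density $f$ of a variable $X$ from independent contaminated observations
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$
For a known error distribution, the optimal rates go back to Carroll and Hall (1988) and Fan (1991).

For an unknown one, a second data set is usually required. Samples of pure noise are studied by Neumann (1997), Johannes (2009) and Comte and Lacour (2011). Repeated measurements are studied by Delaigle et al. (2008), Comte et al. (2014) and Capitao-Miniconi et al. (2024). Kappus and Mabon (2013) handle both with one adaptive procedure. They end by pointing to linear mixed-effects models, where differencing still isolates the noise but produces a higher power of its characteristic function. For those models see Comte and Samson (2012), Arellano and Bonhomme (2012) and Mabon (2015).

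In all these cases the second data set has the form
$$U=\theta+\xi\in\mathbb R^N,\qquad \theta\in W, \tag{2}$$
where $W$ is a known subspace, $\theta$ is unknown, and $\xi_1,\dots,\xi_N$ are independent copies of $\varepsilon$. Is the higher power a defect of differencing, or is it inherent in the problem? What can be achieved when no short difference exists? Which property of $W$ decides how much the errors can be learned?

We address these questions for an arbitrary $W$. The relevant quantity is the cost $\sum_j\log(1+T^2v_j^2)$ of the contrasts $v\perp W$ at frequency $T$. Theorem 3.1 bounds the minimax risk on both sides in terms of the frequency at which cheap contrasts become scarce. Corollary 3.3 deduces that no method achieves a polynomial rate unless approximate differencing is possible.

To our knowledge, earlier lower bounds concern particular designs only. For regressions with many coefficients, Mammen (1996) shows that the residual distribution is biased, and El Karoui and Purdom (2018) propose a Gaussian deconvolution step for Gaussian-like designs. For two-way layouts, Kline et al. (2020) estimate variance components. None of these papers determines how well a general design reveals the error law.

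The main tool is an inequality that exchanges an expectation and a minimum over contrasts, with dimension-free constants (Lemma 6.3). It is used in both bounds. Its proof borrows the choice of a maximal conditioning from the "spread" argument of Alweiss et al. (2021). We also use a form of the resistance identity of Foster (1949), the transfer of a factor between signal and noise as in Neumann (1997), and the Dirichlet series that Linnik attached to a linear form (see Kagan et al., 1973).

Section 2 describes the model and the estimator. Section 3 contains the main theorem, and Section 4 gives exact rates for two families of designs. Section 5 states what remains open. The proofs are in Section 6, and three known results are recalled in the Appendix.

## 2 Statistical model, estimator and risk bound

**Notations.** We write $f^*(u)=\int e^{iux}f(x)\,dx$, and $\|f\|$ for the $\mathbb L^2$ norm. For vectors, $|v|$ is the Euclidean norm and $|v|_\infty$ the maximum norm. The *cost* of $v\in\mathbb R^N$ is
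$$\Lambda(v)=\sum_{j=1}^N\log(1+v_j^2).$$
We have $\Lambda(xv)\le x^2\Lambda(v)$ for $x\ge1$, and $\Lambda(v+w)\le2\Lambda(v)+2|w|^2$. If $|v|_\infty\le1$, then $\Lambda(Tv)\ge|v|^2\log(1+T^2)$.

### 2.1 Statistical model

We observe (1) and (2), where all the $X_j,\varepsilon_j,\xi_j$ are independent and $N\ge2$. The *contrasts* are the elements of $V=W^\perp\ne\{0\}$, and $P$ is the orthogonal projection on $V$. Let $\varphi$ be the characteristic function of $\varepsilon$. We fix $\beta>0$, $s>1/2$ and a sufficiently large $L\ge L_0(s,\beta)\ge 2$, and assume:

**(A1)** $\varepsilon$ is symmetric and $L^{-1}\le(1+u^2)^{\beta/2}\varphi(u)\le L$ for all $u$.

**(A2)** $\mathbb E e^{|\varepsilon|/L}\le2$.

**(A3)** $\int|f^*(u)|^2(1+u^2)^s\,du\le L$.

Let $\mathcal G$ be the class of $\varphi$ satisfying (A1) and (A2). The minimax risk and the known-error rate are
$$\mathcal R(n,V)=\inf_{\hat f}\ \sup_{f,\ \varphi\in\mathcal G,\ \theta\in W}\mathbb E\|\hat f-f\|^2,\qquad \psi_n=n^{-2s/(2s+2\beta+1)}.$$
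The vector $\theta$ is a nuisance parameter. Thus the auxiliary study shares only its error law with the main study, as an external calibration study does.

Positive constants $c,C$ depend only on $s,\beta,L$ and on the fixed parameters of the statement in which they appear. In particular, they do not depend on $n$, $N$ or $V$.

### 2.2 Estimation procedure and upper bound

Let $T\ge e$ and $1\le\tau\le\log T$, and take contrasts $v^1,\dots,v^m$ with $|v^l|_\infty=1$. The process $Z_l(u)=\cos(u\langle v^l,U\rangle)$ is free of $\theta$, and its mean is
$$\Phi_l^\varphi(u)=\prod_j\varphi(uv^l_j).$$

By (A2), the second derivatives of the elements of $\mathcal G$ are uniformly bounded and uniformly Lipschitz. Hence there is a set $\mathcal G_m\subset\mathcal G$ with $\log|\mathcal G_m|\le CTm^{1/20}$ whose second derivatives form a uniform $m^{-1/20}$-net of them on $[0,T]$. Define
$$\hat\varphi\in\operatorname*{argmin}_{\tilde\varphi\in\mathcal G_m}\|Z-\Phi^{\tilde\varphi}\|_m,\qquad \|x\|_m^2=\frac1{mT}\sum_{l=1}^m\int_0^Tx_l(u)^2\,du.$$
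With $K=\min(Te^{-\tau},n^{1/(2s+2\beta+1)})$, the estimator is
$$\hat f(x)=\frac1{2\pi}\int_{-K}^Ke^{-iux}\,\frac{n^{-1}\sum_je^{iuY_j}}{\hat\varphi(u)}\,du. \tag{3}$$

**Proposition 2.1.** *Suppose that $\sum_lv^l(v^l)^\top\preceq B\,I$. Suppose also that each $v^l$ satisfies $\Lambda(Tv^l)\le\Lambda_0$ and has at most $k$ entries of modulus above $e^{-\tau}$. Put*
$$\Delta=\tau^{-1}\log T\,\log(T^kB).$$
*There are constants $C_0,C$, depending only on $s,\beta,L$, such that if $\log m\ge C_0(\Lambda_0+\Delta)$, then under (A1)–(A3)*
$$\mathbb E\|\hat f-f\|^2\le C\{\psi_n+(Te^{-\tau})^{-2s}\}.$$

The contrasts may overlap and may all have different coefficients. In general, therefore, $\varphi$ cannot be recovered by extracting a root.

## 3 Minimax risk for an arbitrary design

Let $\mathcal C_i=\{v\in V: v_i=1,\ |v|_\infty\le1\}$ be the set of contrasts that peak at observation $i$. For $a>0$, and with $\min\emptyset=\infty$, put
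$$\Lambda_i(T)=\min_{v\in\mathcal C_i}\Lambda(Tv),\qquad S_a(T)=\sum_{i=1}^Ne^{-a\Lambda_i(T)}.$$
The function $S_a$ decreases continuously and strictly from $S_a(0)\ge1$ to $0$. The **critical frequency** $T_a$ of the design is defined by
$$S_a(T_a)=1.$$
For a noise sample, $1+T_a^2=N^{1/a}$. For pairs of repeated measurements, $1+T_a^2=N^{1/(2a)}$.

**Theorem 3.1.**

*(i) For every $\beta>0$ and $\eta\in(0,1/2]$ there are constants $A,C$ such that, for all $n$, $N$ and $V$,*
$$\mathcal R(n,V)\le C\{\psi_n+(1+T_A)^{-2s(1-\eta)}\}.$$

*(ii) For every $\beta>2$ and $0<a<\beta/2-1$ there is a constant $c$ such that, for all $n$, $N$ and $V$,*
$$\mathcal R(n,V)\ge c\{\psi_n+(T_a+\sqrt{\log N})^{-2s}\}.$$

Changing $a$ changes $1+T_a^2$ by at most a constant power. Moreover, the term $\sqrt{\log N}$ is inactive when a fixed fraction of the degrees of freedom is left. So one number describes the design.

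**Corollary 3.2.** *Let $\beta>2$ and $\kappa>0$. For every design with $\dim V\ge\kappa N$,*
$$c\{\psi_n+(1+T_1)^{-C}\}\le\mathcal R(n,V)\le C\{\psi_n+(1+T_1)^{-c}\}.$$

The next statement needs no condition on $\dim V$.

**Corollary 3.3.** *Let $\beta>2$ and let $V_N\subset\mathbb R^N$ be any sequence of contrast spaces. The following are equivalent.*

*(a) For some $c,C>0$, all large $N$ and all $n$, we have $\mathcal R(n,V_N)\le C(\psi_n+N^{-c})$.*

*(b) For some $c'>0$, some integer $k$ and all large $N$, at least $N^{c'}$ of the sets $\mathcal C_i$ contain a vector within Euclidean distance $N^{-c'}$ of a vector with at most $k$ non-zero entries.*

## 4 Exact rates for two families of designs

Both results of this section include $\beta=2$, the order of the Laplace law.

**Linear mixed-effects models.** Suppose $M$ individuals are each observed $J$ times under a common design, with individual coefficients. Then $V=V_0^M$ for a fixed $V_0\subset\mathbb R^J$. Let $g$ be the smallest number of non-zero entries of a non-zero vector of $V_0$.

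**Theorem 4.1.** *Let $\beta>1$. For every $V_0$,*
$$\mathcal R(n,V)\ge c\{\psi_n+M^{-\min(s/(g\beta),\,1)}\}.$$
*The reverse inequality holds, with another constant, if $V_0$ contains a vector $v$ with $g$ non-zero entries whose entries of maximal modulus carry more than half of $|v|^2$.*

The case $g=1$ is the known rate for a noise sample, and $g=2$ corresponds to repeated measurements. Now take individual intercepts and slopes, with $J\ge3$ distinct observation times. Then $g=3$, and any three times give a contrast $(\vartheta,-1,1-\vartheta)$ with $0<\vartheta<1$, which satisfies the condition. The exact price of not knowing the errors is therefore $M^{-\min(s/(3\beta),1)}$. The higher power anticipated by Kappus and Mabon (2013) is three, and no estimator avoids it.

**Sparse networks.** Consider a simple graph with $N$ oriented edges, and observations $U_e=\alpha_{e^+}-\alpha_{e^-}+\xi_e$ with unknown vertex effects $\alpha$. On a bipartite graph this is the additive two-way model, for instance for subjects and instruments. The contrasts are the divergence-free flows.

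**Theorem 4.2.** *Let $\beta>0$ and $d\ge3$. Suppose that all degrees lie between $3$ and $d$, and that for each $l$ there are at most $d^l$ cycles of length $l$. Then*
$$c\{\psi_n+(\log N)^{-2s}\}\le\mathcal R(n,V)\le C\{\psi_n+(\log N)^{-2s}\}.$$

After enlarging $d$, the cycle condition holds whenever the girth is at least a fixed multiple of $\log N$. At least a third of the degrees of freedom are left in these designs, and yet the rate is logarithmic. It is attained by branching flows, whose cost at frequency $T$ is at most of order $T$.

## 5 Concluding remarks

The value of a calibration study for deconvolution is governed by the sparsity of its contrasts. Designs with comparable numbers of residual degrees of freedom can give a polynomial or a logarithmic rate, and the critical frequency tells them apart.

The results have four limitations. For a general design, the risk is determined only up to a constant power. The general lower bound requires $\beta>2$. The lower bounds use unrestricted effects $\theta$, and need not hold if their distribution is tied to $f$. Finally, the estimator (3) uses $s,\beta,L$ and a search over a large net. Whether a penalized and computable version exists is open.

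## 6 Proofs

### 6.1 Proof of Theorem 3.1

For weights $\gamma\in(0,\infty)^N$, define the *resistances*
$$R_i=\min_{v\in V,\ v_i=1}\sum_j\gamma_jv_j^2,\qquad \bar R_i=\min_{v\in\mathcal C_i}\sum_j\gamma_jv_j^2 .$$
Write $\gamma\sim\Gamma(\alpha)$ if the $\gamma_j$ are independent Gamma variables with shape $\alpha$ and scale $1$. In that case $\mathbb Ee^{-t\gamma_j}=(1+t)^{-\alpha}$. Since $R_i-\gamma_i$ does not depend on $\gamma_i$,
$$\mathbb E[t\gamma_ie^{-tR_i}]=\frac{\alpha t}{1+t}\,\mathbb Ee^{-tR_i}\ge\frac\alpha2\,\mathbb Ee^{-tR_i}\qquad(t\ge1). \tag{4}$$

Let $\nu$ be the standard normal density and $\nu_T$ the density proportional to $\nu(x)(1+\cos Tx)$. Let $\ell_b(x)=e^{-|x|/b}/(2b)$. For $T\ge4$ and $0<\lambda\le1$, set
$$\mu_0=\tfrac12\delta_0+\tfrac14\ell_3+\tfrac14\nu,\qquad \mu_1=\mu_0+\tfrac\lambda4(\nu_T-\nu),\qquad \varphi_k(u)=(1+u^2)^{-\beta/2}\mu_k^*(u).$$
Let $\mathsf d(T,\lambda)$ be the total variation distance between the laws of $P\xi$ under $\varphi_0$ and $\varphi_1$. We use three lemmas, proved in Section 6.2.

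**Lemma 6.1.** *Let $\beta>0$. If $\mathsf d(T,\lambda)\le1/2$, then $\mathcal R(n,V)\ge c\lambda^2T^{-2s}$. Moreover, with $\gamma\sim\Gamma(\beta/2)$,*
$$\mathsf d(T,1)\le\mathbb E\min\Big(1,\sum_ie^{-T^2R_i/3}\Big)+Ne^{-T^2/3}.$$

**Lemma 6.2.** *Let $V'\subset V$ have codimension at most $m$ in $V$, and let $R_i'$ be its resistances. For all weights $\gamma$, all $t>0$ and all index sets $I$,*
$$\sum_{i\in I}t\gamma_ie^{-tR_i}\le2m+4\sum_{i\in I}e^{-tR_i'/4}, \tag{5}$$
$$\sum_{i=1}^Nt\gamma_ie^{-tR_i}\le4\sum_{i=1}^Ne^{-t\bar R_i/4}. \tag{6}$$

**Lemma 6.3.** *Let $\gamma\sim\Gamma(\alpha)$ and $0<a<\alpha-1$, and put $c_*^2=(\alpha-a-1)/(a(\alpha-a))$. For every non-empty convex set $\mathcal C\subset\mathbb R^N$,*
$$\mathbb E\exp\Big(-\inf_{v\in\mathcal C}\sum_j\gamma_jv_j^2\Big)\le\sup_{v\in\mathcal C}e^{-a\Lambda(c_*v)}.$$

**Lower bound.** Take $\gamma\sim\Gamma(\beta/2)$. Applying in turn (4), (6) and Lemma 6.3,
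$$\sum_i\mathbb Ee^{-T^2R_i/3}\le8\sum_i\mathbb Ee^{-T^2\bar R_i/12}\le8S_a(cT).$$
Every vector of $\mathcal C_i$ has an entry equal to $1$. Hence, for $T'\ge T_a$,
$$S_a(T')\le\Big(\frac{1+T_a^2}{1+T'^2}\Big)^a.$$
Choose $T=C(T_a+\sqrt{\log N})$ with $C$ large. Lemma 6.1 gives $\mathsf d(T,1)\le1/2$, and so $\mathcal R\ge cT^{-2s}$. The bound $\mathcal R\ge c\psi_n$ is Lemma A.1, because $U$ carries no information on $f$ once $\varphi$ and $\theta$ are fixed.

**Upper bound.** Let $A\ge4$ be large and $T=T_A$. If $T<e^{1/\eta}$, the estimator $0$ suffices. Otherwise put $b=\log(1+T^2)\ge1$ and $I_j=\{i:\Lambda_i(T)\le2^jb\}$. Since $\Lambda_i(T)\ge b$ for all $i$,
$$1=S_A(T)\le\sum_{j\ge1}|I_j|\,e^{-A2^{j-1}b}.$$
As $\sum_{j\ge1}e^{-2^j}<1$, some $j$ satisfies $|I_j|\ge e^{A2^jb/4}$. Write $I=I_j$ and $x=2^jb$.

We claim that every $V'\subset V$ of codimension at most $|I|e^{-3x}/4$ contains a vector $v$ with $|v|_\infty=1$ and $\Lambda(Tv)\le40x$.

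To see this, take $\gamma\sim\Gamma(3)$. For $i\in I$, bounding $R_i$ by means of the optimal contrast of $\mathcal C_i$ gives $\mathbb Ee^{-T^2R_i}\ge e^{-3x}$. Then (4), (5) and Lemma 6.3 with $a=1$ yield
$$\tfrac32|I|e^{-3x}\le\tfrac12|I|e^{-3x}+4|I|\max_{v\in V',\ |v|_\infty\ge1}e^{-\Lambda(Tv/\sqrt8)},$$
where an empty maximum is zero. So some such $v$ has $\Lambda(Tv/\sqrt8)\le3x+\log4\le5x$, and hence $\Lambda(Tv)\le 40x$. Dividing $v$ by $|v|_\infty$ only lowers its cost, which proves the claim.

Applying the claim repeatedly gives $m\ge|I|e^{-3x}/4$ pairwise orthogonal contrasts of this kind. Thus $\log m\ge(A/4-5)x$. With $\tau=\eta\log T$, they satisfy the hypotheses of Proposition 2.1 with
$$\Lambda_0=B=40x,\qquad k\le40x/\log T.$$
The bound on $k$ holds because an entry above $e^{-\tau}\ge T^{-1/2}$ costs at least $\log T$. It follows that $\Delta\le80x/\eta$. The proposition applies once $A/4-5\ge C_0(40+80/\eta)$. □

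### 6.2 Proofs of Lemmas 6.1–6.3

**Proof of Lemma 6.1.** We have $1/2\le\mu_k^*\le1$ and $\nu_T\le2\nu$. Hence $\varphi_0,\varphi_1\in\mathcal G$ for $L\ge L_0$, uniformly in $T$ and $\lambda$.

Let $\chi$ be the density proportional to $\nu(x)(1+T^{-s}\cos Tx)$, and put $f_0=\chi*\mu_1$ and $f_1=\chi*\mu_0$. Both satisfy (A3), since $|f_k^*|\le\chi^*$. The pairs $(f_0,\varphi_0)$ and $(f_1,\varphi_1)$ give the same law to the $Y_j$. For $|u-T|\le1$ we have $\chi^*(u)\ge cT^{-s}$ and $\mu_1^*(u)-\mu_0^*(u)\ge c\lambda$. Thus $\|f_0-f_1\|^2\ge c\lambda^2T^{-2s}$.

Give $\theta$ the isotropic Gaussian prior on $W$ with variance $\rho^2$. The total variation distance between the laws of $\theta+\xi$ and $\theta+P\xi$ is at most $\mathbb E|\xi|/\rho$. Le Cam's two-point bound with $\rho\to\infty$ gives the first assertion.

For the second, write $\xi_j=\sqrt{2\gamma_j}\,\zeta_j+\xi_j'$, with $\zeta_j$ standard normal and $\xi_j'\sim\mu_k$, all independent. Condition on $\gamma$, and switch the laws of the $\xi_i'$ from $\mu_0$ to $\mu_1$ one at a time. If $Pe_i=0$, the $i$-th switch has no effect.

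Otherwise, $\sum_j\gamma_jv_j^2\ge R_iv_i^2$ for all $v\in V$. The Gaussian part of $P\xi$ is therefore distributed as $\sqrt{2R_i}\,\zeta Pe_i$ plus an independent Gaussian vector. So the $i$-th switch moves the law of $P\xi$ by at most $\|(\mu_1-\mu_0)*\mathcal N(0,2R_i)\|_1$. A Gaussian computation gives
$$\|(\nu e^{iT\cdot})*\mathcal N(0,2R)\|_1=e^{-T^2R/(1+2R)}\le e^{-T^2R/3}+e^{-T^2/3}.$$
Also $\nu_T-\nu=\nu\,(\cos(T\cdot)-e^{-T^2/2})/(1+e^{-T^2/2})$. Hence the switch costs at most $e^{-T^2R_i/3}+e^{-T^2/3}$. Sum over $i$, use that total variation is at most $1$, and integrate over $\gamma$. □

**Proof of Lemma 6.2.** Let $(w^l)$ be an orthonormal basis of $V$ for the inner product $\sum_j\gamma_jv_jw_j$. Then $1/R_i=\sum_l(w_i^l)^2$, so $\sum_i\gamma_i/R_i=\dim V$. The same identity holds for $V'$, and $R_i'\ge R_i$. Subtracting the two identities gives, for $x>0$,
$$\sum_i\gamma_i\mathbb 1\{R_i\le x,\ R_i'>2x\}\le2xm. \tag{7}$$
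Since $\gamma_i\le R_i'$, it follows that
$$\sum_{i\in I}\gamma_i\mathbb 1\{R_i\le x\}\le2xm+2x\,\#\{i\in I:R_i'\le2x\}.$$
Integrate against $t^2e^{-tx}dx$ on $(0,\infty)$, and use
$$\int_{R/2}^\infty2xt^2e^{-tx}dx=(2+tR)e^{-tR/2}\le4e^{-tR/4}.$$
This proves (5).

For (6), fix $x$ and let $J_x=\{j:\bar R_j\le2x\}$. Take for $V'$ the contrasts that vanish on $J_x$. Suppose that some $v\in V'$ has $v_i=1$ and $\sum_j\gamma_jv_j^2\le2x$. After normalization, $v$ shows that any index where $|v_j|$ is maximal belongs to $J_x$. This is impossible, as $v$ vanishes there. Hence $R_i'>2x$ for all $i$, and (7) gives
$$\sum_i\gamma_i\mathbb 1\{R_i\le x\}\le2x|J_x|.$$
Integrate as before. □

**Proof of Lemma 6.3.** For $x\in(0,\infty)^N$ put $\mathcal E(x)=\inf_{v\in\mathcal C}\sum_jv_j^2/x_j$. This function is non-increasing in each variable. It is convex, and hence continuous, because $v^2/x$ is jointly convex and $\mathcal C$ is convex.

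Let $\pi_1,\dots,\pi_N$ be independent, with $\mathbb P(\pi_j\ge y)=y^{-\alpha}$ for $y\ge1$. Since $\mathbb P(\gamma_j\le 1/y)\le y^{-\alpha}$, the variable $\pi_j$ stochastically dominates $1/\gamma_j$. It is thus enough to bound $F(1,\dots,1)$, where
$$F(x)=\prod_jx_j^{-a}\ \mathbb Ee^{-\mathcal E(x\pi)},\qquad x\in[1,\infty)^N,$$
and $x\pi$ is the coordinatewise product. The function $F$ is continuous, positive and vanishes at infinity. Let $x$ be a maximizer, and let $\mathbb Q$ be the probability with density proportional to $e^{-\mathcal E(x\pi)}$.

Given $\pi_j\ge y$, the variable $\pi_j$ has the law of $y\pi_j$. Let $x'$ be $x$ with its $j$-th entry multiplied by $y\ge1$. Then
$$\mathbb Q(\pi_j\ge y)=y^{a-\alpha}F(x')/F(x)\le y^{a-\alpha}.$$
Hence $\mathbb E_{\mathbb Q}\pi_j\le\mu:=(\alpha-a)/(\alpha-a-1)$ for every $j$. By Jensen's inequality, used twice,
$$1/\mathbb Ee^{-\mathcal E(x\pi)}=\mathbb E_{\mathbb Q}e^{\mathcal E(x\pi)}\ge e^{\mathcal E(\mu x)}.$$
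Therefore
$$F(1,\dots,1)\le F(x)\le\sup_{v\in\mathcal C}\prod_j\Big(x_je^{v_j^2/(a\mu x_j)}\Big)^{-a}.$$
Finally, $x_je^{y/x_j}\ge x_j+y\ge1+y$ for $y\ge0$, and $c_*^2=1/(a\mu)$. □

### 6.3 Proof of Proposition 2.1

Put $r=1/(8L)$. By symmetry and (A2), $|\varphi(z)-1|\le L^2|z|^2$ for complex $|z|\le1/L$. Together with (A1), this gives
$$|\log\varphi(z)|\le2L^2|z|^2\quad(|z|\le4r),\qquad|\log\varphi(u)|\le C\log(1+u^2)\quad(u\in\mathbb R). \tag{8}$$
Let $q=2s+2\beta$. The next two lemmas are proved in Section 6.4.

**Lemma 6.4.** $\ \mathbb E\|\Phi^{\hat\varphi}-\Phi^\varphi\|_m^2\le CT^5B^2m^{-1/10}$.

**Lemma 6.5.** *Let $\varphi,\tilde\varphi\in\mathcal G$ and $h=\log(\tilde\varphi/\varphi)$. Let $v$ satisfy $|v|_\infty=1$ and $|v|^2\le B$, and have at most $k$ entries of modulus above $e^{-\tau}$. There are constants $C_2,C$, depending only on $s,\beta,L$, such that*
$$\sup_{|u|\le T}\Big|\sum_jh(uv_j)\Big|\le e^{-C_2\Delta}\quad\Longrightarrow\quad\sup_{|u|\le Te^{-\tau}}|h(u)|\le CT^{-q}.$$

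By Lemma 6.4 and Markov's inequality, with probability at least $1-T^{-q}$ there is an index $l$ such that
$$\int_0^T(\Phi_l^{\hat\varphi}-\Phi_l^\varphi)^2\le CT^{6+q}B^2m^{-1/10}.$$
The difference $\Phi_l^{\hat\varphi}-\Phi_l^\varphi$ vanishes at $0$ and is $C\sqrt B$-Lipschitz. The cube of its maximal modulus on $[0,T]$ is thus at most $C\sqrt B$ times this integral. By (8), both functions are at least $e^{-C\Lambda_0}$ on $[0,T]$. So $h=\log(\hat\varphi/\varphi)$ satisfies
$$\sup_{|u|\le T}\Big|\sum_jh(uv_j^l)\Big|\le Ce^{C\Lambda_0}\big(T^{6+q}B^3m^{-1/10}\big)^{1/3}.$$
Since $\Delta\ge\log(TB)\ge1$, this is at most $e^{-C_2\Delta}$ when $C_0$ is large. Lemma 6.5 then gives $|\varphi/\hat\varphi-1|\le CT^{-q}$ on $[-K,K]$. On the exceptional event, $\varphi/\hat\varphi\le L^2$.

By Plancherel's formula and the independence of the two samples,
$$2\pi\,\mathbb E\|\hat f-f\|^2\le LK^{-2s}+\frac{CK^{2\beta+1}}n+\int_{-K}^K|f^*|^2\,\mathbb E\Big|\frac\varphi{\hat\varphi}-1\Big|^2. \tag{9}$$
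The last term is at most $CT^{-q}$, and the result follows from the choice of $K$. □

### 6.4 Proofs of Lemmas 6.4 and 6.5

**Proof of Lemma 6.4.** Some $\varphi^\circ\in\mathcal G_m$ satisfies $|\varphi^\circ(u)-\varphi(u)|\le m^{-1/20}u^2$ on $[-T,T]$. Hence $\|\Phi^{\varphi^\circ}-\Phi^\varphi\|_m\le T^2Bm^{-1/20}$. Comparing the criterion at $\hat\varphi$ and at $\varphi^\circ$ gives
$$\|\Phi^{\hat\varphi}-\Phi^\varphi\|_m^2\le T^4B^2m^{-1/10}+4\max_{\tilde\varphi\in\mathcal G_m}|\langle Z-\Phi^\varphi,\Phi^{\tilde\varphi}\rangle_m|.$$

Each inner product equals $(F(\xi)-\mathbb EF(\xi))/m$, where $F(x)=\sum_lF_l(\langle v^l,x\rangle)$ with $|F_l'|\le T$ and $|F_l''|\le T^2$. Put $b_j=\sum_l(v_j^l)^2$, so that $b_j\le B$ and $\sum_jb_j\le mB$. Then
$$|\nabla F|^2\le mBT^2,\qquad(\partial_jF)^2\le mT^2b_j,\qquad|\partial_j^2F|\le T^2b_j.$$
Let $F^{(j)}$ be the value of $F$ when $\xi_j$ is replaced by an independent copy, and let $d_j$ be the resulting change in $\xi_j$. Taylor's formula and $d_j^2\le\sqrt m+d_j^4/\sqrt m$ give
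$$\sum_j(F-F^{(j)})^2\le2m^{3/2}BT^2+(2\sqrt m\,T^2+BT^4)\sum_jb_jd_j^4.$$
By (A2), the $\mathbb L^{p/2}$ norm of the right-hand side is at most $CT^4B^2m^{3/2}p^4$ for $p\ge2$. Lemma A.2 then bounds the $\mathbb L^p$ norm of each inner product by $CT^2Bm^{-1/4}p^{5/2}$.

Take $p=2+\log|\mathcal G_m|\le CTm^{1/20}$. The expected maximum is then at most $CT^{9/2}Bm^{-1/8}$. □

**Proof of Lemma 6.5.** Let $a_j$ be the non-zero $|v_j|$, and put
$$G(u)=\sum_jh(ua_j),\qquad Q=T^kB,\qquad\sigma=C_1\tau^{-1}\log Q\ge C_1,\qquad\delta=e^{-C_2\Delta}.$$
We choose $C_1\ge4$ large, and then $C_2$ large. The constants $C$ below depend on neither.

*Step 1: small frequencies.* By (8), $G$ is analytic and bounded by $B$ on $|z|\le4r$. On the real diameter it is bounded by $\delta$. The two-constants theorem on each half-disc gives $|G|\le B\delta^{\vartheta}$ on $|z|\le2r$, for an absolute $\vartheta\in(0,1)$.

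The $l$-th Taylor coefficient of $G$ is that of $h$ multiplied by $\sum_ja_j^l\ge1$. Cauchy's inequalities therefore give
$$|h(u)|\le CB\delta^\vartheta u^2\qquad(|u|\le r). \tag{10}$$
We have $\sigma\log T=C_1\Delta$ and $\Delta\ge\log Q$. So we can choose $C_2$ such that
$$\delta_1:=B^2T^2\delta^\vartheta\le\min\{T^{-q},(r/T)^{2\sigma}\}.$$

*Step 2: Mellin transform.* For $u>0$ let $h_1=h\mathbb 1_{(r,T]}$ and $G_1(u)=\sum_jh_1(ua_j)$. Then $G_1=0$ on $(0,r]$. By (10), $|G_1|\le C\delta_1$ on $(r,T]$. By (8), $|G_1(u)|\le CBu^2$ everywhere. Define the entire functions
$$D(z)=\sum_ja_j^z,\qquad\mathcal H(z)=\int_r^Th(u)(T/u)^z\,\frac{du}u.$$
For $3\le\operatorname{Re}z\le2\sigma$, a change of variables gives
$$|D(z)\mathcal H(z)|=\Big|\int_0^\infty G_1(u)(T/u)^z\,\frac{du}u\Big|\le C\delta_1(T/r)^{2\sigma}+CBT^2\le CBT^2. \tag{11}$$

*Step 3: division by $D$, which may have zeros.* Put $\omega=T^{-q-\beta-2}$ and $\Omega=2T/(r\omega)\le T^C$. Fix $z_0=\sigma+iy_0$ with $|y_0|\le\sigma\Omega$.

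The exponential sum $p(y)=\sum_{a_j>e^{-\tau}}a_j^{\sigma+iy}$ has at most $k$ terms, and $p(0)\ge1$. By Lemma A.3, there is $y_1$ with $|y_1-y_0|\le\sigma/8$ and $|p(y_1)|\ge(C\Omega)^{-k}\ge Q^{-C}$. The other terms of $D$ contribute at most $Be^{-\tau(\sigma-2)}\le Q^{1-C_1/2}$. For $C_1$ large, we get $|D(z_1)|\ge Q^{-C}$ at $z_1=\sigma+iy_1$.

The function $\log(B/|D|)$ is non-negative and superharmonic on $\operatorname{Re}z>2$. Its mean over the disc with centre $z_1$ and radius $\sigma/4$ is thus at most $C\log Q$. That disc contains the disc with centre $z_0$ and radius $\sigma/8$, over which the mean is at most four times as large. Since $\log|\mathcal H|$ is subharmonic, (11) gives $|\mathcal H(z_0)|\le Q^C$.

For $|y|>\sigma\Omega$ we use the trivial bound $|\mathcal H(\sigma+iy)|\le CT^2(T/r)^\sigma$. With $w=\omega^2/\sigma$, such $y$ satisfy $wy^2/4\ge\sigma(T/r)^2$. In both cases,
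$$|\mathcal H(\sigma+iy)|\,e^{-wy^2/4}\le Q^C\qquad(y\in\mathbb R). \tag{12}$$

*Step 4: inversion.* Let $H(t)=h_1(Te^{-t})$, so that $\mathcal H(z)=\int H(t)e^{zt}dt$. Let $\bar H=H*\mathcal N(0,w)$. With $z=\sigma+iy$,
$$\bar H(t)=\frac1{2\pi}\int\mathcal H(z)\,e^{wz^2/2-zt}\,dy.$$
For $t\ge\tau\ge1$, (12) and $\sqrt\sigma\le e^{\sigma\tau/4}$ yield
$$|\bar H(t)|\le Q^Ce^{-\sigma\tau/2}\sqrt\sigma/\omega\le Q^{C-C_1/4}\le T^{-q}$$
when $C_1$ is large.

On $[0,\infty)$, the function $t\mapsto h(Te^{-t})$ is bounded by $CT^2$ and is $CT^{\beta+1}$-Lipschitz. By (10), it differs there from $H$ by at most $C\delta_1$. Also $\mathcal N(0,w)$ gives mass at most $w$ to the complement of $[-1,1]$. Hence, for $t\ge\tau$,
$$|\bar H(t)-h(Te^{-t})|\le C(\delta_1+T^{\beta+1}\sqrt w+T^2w)\le CT^{-q}.$$
Since $h$ is even, the lemma follows. □

### 6.5 Proofs of Corollaries 3.2 and 3.3

Let $a\le A$, and define $T'$ by $1+T'^2=(1+T_a^2)^{a/A}$. By concavity, $1+T'^2x\le(1+T_a^2x)^{a/A}$ for $x\in[0,1]$. So $A\Lambda_i(T')\le a\Lambda_i(T_a)$, which gives $S_A(T')\ge1$. Therefore
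$$(1+T_a^2)^{a/A}\le1+T_A^2\le1+T_a^2. \tag{13}$$

**Corollary 3.2.** If $\dim V\ge\kappa N$, at least $\kappa N/2$ indices have $P_{ii}\ge\kappa/2$. The corresponding vectors $v^i=Pe_i/|Pe_i|_\infty$ satisfy $\sum_iv^i(v^i)^\top\preceq4\kappa^{-2}I$. In particular $|v^i|^2\le4\kappa^{-2}$, and at most $4\kappa^{-2}$ of them peak at any given index. Thus
$$S_a(T)\ge(\kappa^3N/8)\,e^{-4aT^2/\kappa^2},$$
and so $\sqrt{\log N}\le C(1+T_a)$. The result follows from Theorem 3.1 and (13). □

**Corollary 3.3.** By Theorem 3.1 and (13), statement (a) holds if and only if $T_1\ge N^c$ for some $c>0$ and all large $N$.

Assume this and write $T=T_1$. The indices with $\Lambda_i(T)\le2\log N$ contribute at least $1/2$ to $S_1(T)$, and each contributes at most $T^{-2}$. So there are at least $N^{2c}/2$ of them. Their optimal contrasts have at most $2/c$ entries of modulus above $T^{-1/2}$. The other entries satisfy $\log(1+T^2v_j^2)\ge Tv_j^2\log T$, so their squares sum to at most $2/(cT)$. This gives (b).

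Conversely, assume (b) and let $T=N^{c'/(3k)}$. Then $S_1(T)\ge N^{c'}e^{-1}(1+T^2)^{-k}\ge1$ for large $N$, so $T_1\ge T$. □

### 6.6 Proof of Theorem 4.1

**Lower bound.** We work in one block, so $P$ now projects on $V_0$. Let $p_k$ be the density of $P\xi$ on $V_0$ under $\varphi_k$. Let $\bar\ell_b$ be its density when the errors have density $\ell_b$. Define $w_i$ on $V_0$ by
$$w_i^*(v)=(\mu_1^*-\mu_0^*)(v_i)\prod_j(1+v_j^2)^{-\beta/2},\qquad v\in V_0.$$
The product is integrable over $V_0$ because $\beta>1$. Put
$$|x|_0=\max\{\langle y,x\rangle:y\in V_0,\ |y|_\infty\le1\}=\min\Big\{\sum_j|z_j|:Pz=x\Big\}.$$
In the inversion formula, shift the contour by $-iy$ with $y\in V_0$ and $|y|_\infty\le1/2$. This gives
$$|w_i(x)|\le C\lambda e^{-|x|_0/2}\int_{V_0}\big(e^{-(|v_i|-T)^2/2}+e^{-T^2/2}\big)\prod_j(1+v_j^2)^{-\beta/2}\,dv.$$

The term $e^{-T^2/2}$ and the region $|v_i|<T/2$ contribute $O(e^{-T^2/8})$ to the integral. Split the remaining region according to the set $S=\{j:|v_j|\le cT\}$. For $c$ small and any $S$ that occurs, the form $v_i$ is not a linear combination on $V_0$ of the forms $v_j$, $j\in S$. So there is an index set $S'$ whose forms span those of $S$ and, together with $v_i$, make a coordinate system on $V_0$.

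A non-zero vector of $V_0$ that vanishes on $S'$ also vanishes on $S$. Hence at least $g$ indices lie outside $S\cup S'$, and their factors contribute at most $CT^{-g\beta}$. The Gaussian factor and the factors indexed by $S'$ have a bounded integral in these coordinates. Since also $e^{-|x|_0/2}\le C\bar\ell_2(x)$, we obtain
$$|w_i|\le C\lambda T^{-g\beta}\,\bar\ell_2.$$

By telescoping, $p_1-p_0$ is the sum over $i$ of $w_i$ convolved with the projection of a product of measures from $\{\delta_0,\mu_0,\mu_1\}$. Each of these three measures, convolved with $\ell_2$, is at most $C\ell_3$. The error density under $\varphi_0$ is at least $c\ell_3$. Therefore
$$|p_1-p_0|\le C\lambda T^{-g\beta}\,\bar\ell_3\le C\lambda T^{-g\beta}p_0.$$
The Kullback–Leibler divergence for $M$ blocks is thus at most $CM\lambda^2T^{-2g\beta}$. Apply Pinsker's inequality and Lemma 6.1, once with $(\lambda,T)=(1,CM^{1/(2g\beta)})$ and once with $(\lambda,T)=(cM^{-1/2},4)$. Lemma A.1 supplies the term $\psi_n$.

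**Upper bound.** Normalize the given vector so that $|v|_\infty=1$, and let $k$ of its entries have modulus $1$. Put
$$\Psi(u)=\prod_j\varphi(uv_j),\qquad\mathcal Bh(u)=k^{-1}\sum_{|v_j|<1}h(uv_j).$$
Then $\log\Psi=k(I+\mathcal B)\log\varphi$. By assumption, $\rho=k^{-1}\sum_{|v_j|<1}v_j^2<1$. So the Neumann series of $(I+\mathcal B)^{-1}$ converges on functions that are $O(u^2)$ on bounded sets.

Let $\hat\Psi(u)$ be the average of $\cos(u\langle v,U_b\rangle)$ over the blocks $U_b$, truncated from below at $L^{-g}(1+u^2)^{-g\beta/2}$. Since $1-\cos x\le\min(2,x^2)$,
$$\big(\mathbb E|\log\hat\Psi(u)-\log\Psi(u)|^2\big)^{1/2}\le CM^{-1/2}\varpi(u),\qquad\varpi(u)=u^2(1+u^2)^{g\beta/2-1}.$$
We have $\mathcal B\varpi\le\rho\varpi$. This is trivial for $g=1$, and follows from $g\beta>2$ otherwise. By Minkowski's inequality, the same error bound holds for $k^{-1}(I+\mathcal B)^{-1}\log\hat\Psi$ as an estimator of $\log\varphi$.

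Clip this estimator to the range allowed by (A1), and exponentiate to obtain $\hat\varphi$. Then
$$\mathbb E|\varphi(u)/\hat\varphi(u)-1|^2\le C\min\{1,M^{-1}(1+u^2)^{g\beta}\}.$$
Use (3) with $K=n^{1/(2s+2\beta+1)}$. The bound follows from (9) and (A3). □

### 6.7 Proof of Theorem 4.2

**Lower bound.** Take $\gamma\sim\Gamma(\beta/2)$ and choose $y$ with $\mathbb P(\gamma_e<y)=p:=1/(10ed^2)$. Call an edge *weak* if $\gamma_e<y$. The probability that some cycle consists of weak edges is at most $\sum_{l\ge3}(dp)^l\le1/8$.

Let $k=\lceil\log N\rceil$. A connected set of $k$ edges is traced by a walk of length $2k$. So the probability that some such set is entirely weak is at most $N(d^2p)^k\le1/10$.

Suppose neither event occurs. If $e$ is not weak, then $R_e\ge y$. If $e$ is weak, let $S$ be the set of vertices joined to $e^+$ by weak edges other than $e$. Then $|S|\le k$ and $e^-\notin S$. At most $dk$ other edges leave $S$, and none of them is weak. A divergence-free flow with $v_e=1$ carries one unit through these edges, so $R_e\ge y/(dk)$ by the Cauchy–Schwarz inequality.

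Lemma 6.1 now gives $\mathsf d(T,1)\le1/2$ for $T=C\log N$. Together with Lemma A.1, this proves the lower bound.

**Upper bound.** We may assume that $N$ is large. Let $\nabla\alpha(e)=\alpha_{e^+}-\alpha_{e^-}$, and let $\mathcal L=\nabla^\top\nabla$ be the graph Laplacian, whose spectrum lies in $[0,2d]$.

*Few small eigenvalues.* Let $t=\lfloor c_0\log N\rfloor$. Call a vertex *good* if its ball of radius $t$ induces a tree. For $c_0$ small, the number of other vertices is at most $\sum_{l\le2t+1}l\,d^{l+t+1}\le\sqrt N$.

Let $\alpha$ be supported on the ball around a good vertex. For a parent $x$ and a child $x'$, use $2\alpha_x\alpha_{x'}\le\alpha_x^2/\sqrt2+\sqrt2\,\alpha_{x'}^2$. This gives $\langle\alpha,\mathcal L\alpha\rangle\ge\lambda_0|\alpha|^2$ with $\lambda_0=3-2\sqrt2$. A diagonal entry of $(I-\mathcal L/2d)^t$ depends only on the corresponding ball, so
$$\operatorname{tr}(I-\mathcal L/2d)^t\le\sqrt N+N(1-\lambda_0/2d)^t.$$
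It follows that $\mathcal L$ has at most $N'=CN^{1-c}$ eigenvalues below $\lambda_0/2$. Let $E$ be the image under $\nabla$ of their eigenspaces, and $P_E$ the projection on $E$. The singular value decomposition of $\nabla$ gives, for every $w$,
$$|w-Pw|^2\le|P_Ew|^2+(2/\lambda_0)|\nabla^\top w|^2. \tag{14}$$

*Branching flows.* Let $T=c_1\log N$ and $b=\lceil2\log_2T\rceil$. For an edge $e$ with a good endpoint, let $w^e$ send one unit along $e$. Beyond $e^+$, the flow splits equally among the children for $b$ generations. It reaches $e^-$ by the same rule in reverse.

On each side, the entries of generation $j$ have moduli at most $2^{-j}$, and these moduli sum to $1$. Hence $|w^e|^2\le3$ and $|\nabla^\top w^e|^2\le2/T^2$.

The flow $w^e$ is an average of unit flows along paths. So $\Lambda(Tw^e)$ is the average over these paths of
$$T\sum_{e'\text{ on the path}}\frac{\log(1+x_{e'}^2)}{x_{e'}},\qquad x_{e'}=T|w^e_{e'}|.$$
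The values $x_{e'}$ at least halve at each step away from $e$, and $\log(1+x^2)/x\le C\min(x,x^{-1/2})$. Thus $\Lambda(Tw^e)\le CT$.

Choose greedily $m'\ge N/(\log N)^C$ of these flows with disjoint supports. Then $\sum_e|P_Ew^e|^2\le3N'$. By (14), at least half of them satisfy $|w^e-Pw^e|\le C/T$. For those, put $v^e=Pw^e/|Pw^e|_\infty$. Since $|Pw^e|_\infty\ge1/2$,
$$\sum_ev^e(v^e)^\top\preceq12\,I,\qquad\Lambda(Tv^e)\le CT.$$
Apply Proposition 2.1 with $\tau=1$, $B=12$ and $k\le12e^2$, so that $\Delta\le C\log^2T$. Its condition holds when $c_1$ is small. □

## A Appendix

**Lemma A.1** (see Meister, 2009, Chapter 2). *Let $s>1/2$ and let $L$ be large enough. If the errors in (1) are known to have characteristic function $(1+u^2)^{-\beta/2}$, the minimax mean integrated squared error over the densities satisfying (A3) is at least $c\psi_n$.*

**Lemma A.2** (Boucheron et al., 2005, Theorem 2). *Let $F$ be a function of independent variables, and let $F^{(j)}$ be obtained by replacing the $j$-th variable with an independent copy. For $p\ge2$ and an absolute constant $C$,*
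$$\|F-\mathbb EF\|_{\mathbb L^p}^2\le Cp\,\Big\|\sum_j(F-F^{(j)})^2\Big\|_{\mathbb L^{p/2}}.$$

**Lemma A.3** (Turán's lemma; see Nazarov, 1993). *Let $p(y)=\sum_{j=1}^kc_je^{i\lambda_jy}$ with real $\lambda_j$, and let $I'\subset I$ be intervals. For an absolute constant $C$,*
$$\sup_I|p|\le(C|I|/|I'|)^{k-1}\sup_{I'}|p|.$$
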